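\documentclass[reqno,oneside]{amsart}

\usepackage{amssymb,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[]{A Sharp Chernoff-type Lower Bound for the Error Probability of a Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The error probability of closest-point decoding of a lattice in white Gaussian noise is bounded from below in terms of a single theta series. The order of the series, relative to that of the Chernoff bound, may be any number strictly between $4/e$ and $4$. The bound holds for every lattice and every noise level, its exponent is the best one valid in all dimensions, and no order below $4/e$ is possible. As a consequence, when the target error probability tends to zero, the largest loss in signal-to-noise ratio incurred by the union bound, over all lattices of all dimensions, tends to $4/e$, or about $1.68$~dB. We prove the bound by joining the error probability to the theta series through a family of R\'enyi divergences, and by showing that this family is monotone.
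\end{abstract}

\maketitle

\section{Introduction}

Let $\Lambda \subset \R^n$ be a lattice of full rank, let $V$ be its Voronoi cell, and let $G$ be a standard normal vector in $\R^n$. When a point of $\Lambda$ is sent through white Gaussian noise of variance $\sigma^2$ and the receiver chooses the closest lattice point, the probability of error is
\[ P(\sigma) = \Pr\{\sigma G \notin V\}. \]
For $\Lambda = d\mathbb{Z}$ this is $2Q(d/2\sigma)$, where $Q$ is the Gaussian $Q$-function. In high dimensions the cell $V$ is seldom known, and one works with the lengths of the lattice vectors. Put
\[ S_\kappa(\sigma) = \sum_{x \in \Lambda \setminus \{0\}} e^{-\frac{\kappa |x|^2}{8\sigma^2}}, \quad \kappa > 0, \]
and call $\kappa$ the order of this sum. The union bound and the Chernoff-type bound $Q(y) \leq \frac12 e^{-y^2/2}$, $y \geq 0$, give
\begin{equation}\label{EQ:union}
P(\sigma) \leq U(\sigma) := \sum_{x \in \Lambda \setminus \{0\}} Q\Big(\frac{|x|}{2\sigma}\Big) \leq \frac12 S_1(\sigma).
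\end{equation}

How much can \eqref{EQ:union} lose? For a single term the answer is given by C\^ot\'e, Psaromiligkos, and Gross~\cite{Cote2012}: for each $\kappa > 1$, $Q(y)$ is at least an explicit positive multiple of $e^{-\kappa y^2/2}$. Their bound can be summed to give a lower bound for $U$. It gives no such bound for $P$, because the pairwise error events overlap. We therefore ask for the orders $\kappa$ at which $P$ is at least a constant multiple of $\min\{1,S_\kappa\}$, with the same constant for all lattices. Since $S_\kappa(\sigma) = S_1(\sigma/\sqrt{\kappa})$, the order is a loss in signal-to-noise ratio. In this note, we show that the critical order is $4/e$.

The best published result of this form that we know of is due to Chung, Dadush, Liu, and Peikert~\cite[Lemma~3.4]{Chung2013}. It reads
\begin{equation}\label{EQ:CDLP}
P(\sigma) \geq 1 - \big(1+S_4(\sigma)\big)^{-1},
\end{equation}
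and so leaves a gap of $6$~dB. It underlies their protocol for the smoothing parameter, and it is used in the reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{Regev2024}. In the other direction, the capacity-achieving lattices of Poltyrev~\cite{Poltyrev1994} exclude every order below $4/e$. Campello, Dadush, and Ling~\cite{Campello2019} noted the corresponding factor $\sqrt{e}$ for random lattices, and remarked that it was unclear when \eqref{EQ:CDLP} can be tight. Our result shows that capacity-achieving lattices are the worst case. The sphere bound (see~\cite{Ingber2013}) does not address the question, since it depends on $\Lambda$ only through its dimension and the volume of $V$.

The group structure is essential here. For orthogonal signals the union bound loses $3$~dB~\cite{Wozencraft1965}, so no order below $2$ can serve for arbitrary signal sets. The closest analogue of our result concerns binary linear codes, whose weight enumerators are controlled by their performance on the erasure channel~\cite{Samorodnitsky2020,Hazla2021}. That argument proceeds one coordinate at a time, and a general lattice has no distinguished coordinates.

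Our proof borrows several ideas. We differentiate an integral norm while its exponent and the noise variance move together, as L.~Gross~\cite{Gross1975} did for hypercontractivity. The derivative calls for an improved logarithmic Sobolev inequality, with the constant that Fathi, Indrei, and Ledoux~\cite{Fathi2016} obtained for centered measures with a spectral gap. We do not know the required gap for our measures, which need not be log-concave. We use a bound for a single vector field in its place, in the spirit of the Stein discrepancy of~\cite{Ledoux2015}. This bound, Lemma~\ref{Lem:key}, is the main new step. Its proof takes the sum and difference of two samples, as in~\cite{Regev2017}, and rests on the fact that conditioning on their difference restores log-concavity.

Section~2 proves the bound and its sharpness. Section~3 draws consequences for the union bound, for capacity-achieving lattices, and for smoothing.

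\section{Main Result}

\begin{theorem}\label{Thm:main}
For $0 < \alpha < 1$, let $\kappa(\alpha) = 4\alpha^{\alpha/(1-\alpha)}$.
\begin{enumerate}
\item[(a)] For every $n$, every full-rank lattice in $\R^n$, every $\sigma > 0$, and every $\alpha \in (0,1)$,
\[ P(\sigma) \geq 1 - \big(1 + S_{\kappa(\alpha)}(\sigma)\big)^{-(1-\alpha)}. \]
\item[(b)] For no $\alpha \in (0,1)$ can the number $1-\alpha$ in \textup{(a)} be replaced by a larger one that is independent of $n$.
\item[(c)] If $0 < \kappa < 4/e$, there are a number $\sigma > 0$ and a sequence of lattices for which $P(\sigma) \to 0$ and $S_\kappa(\sigma) \to \infty$.
\end{enumerate}
\end{theorem}

As $\alpha$ goes from $0$ to $1$, the order $\kappa(\alpha)$ decreases from $4$ to $4/e$. The limit $\alpha \to 0$ of (a) is \eqref{EQ:CDLP}. The right side of (a) is an increasing concave function of the sum, so
\begin{equation}\label{EQ:linear}
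P(\sigma) \geq (1-2^{\alpha-1}) \min\{1, S_{\kappa(\alpha)}(\sigma)\}.
\end{equation}
As in~\cite{Cote2012}, the weight vanishes at the critical order. We do not decide whether some positive weight is possible at $\kappa = 4/e$ itself.

\subsection{Proof of Theorem~\ref{Thm:main}(a)}
For $t > 0$, let
\[ \theta_t(z) = \sum_{x \in \Lambda} e^{-\frac{|z-x|^2}{2t}}, \quad z \in \R^n. \]
This function is smooth, positive, even, and $\Lambda$-periodic, and
\begin{equation}\label{EQ:theta}
1 + S_\kappa(\sigma) = \theta_s(0), \quad s = 4\sigma^2/\kappa.
\end{equation}
For $\alpha > 0$, we introduce
\begin{equation}\label{EQ:A}
A(\alpha,t) = \Big(\frac{\alpha}{2\pi t}\Big)^{n/2} \int_V \theta_t(z)^\alpha \, dz
= \Big(\frac{\alpha}{2\pi t}\Big)^{n/2} \int_{\R^n} e^{-\frac{|z|^2}{2t}} \theta_t(z)^{\alpha-1} \, dz.
\end{equation}
The two integrals agree because the translates of $V$ tile $\R^n$. The function $A$ is smooth and $A(1,t) = 1$. Hence
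\[ H(\alpha,t) = \frac{\ln A(\alpha,t)}{\alpha-1} \]
extends smoothly to $\alpha = 1$.

The function $H$ is related to both sides of the theorem. Keeping only the term $x = 0$ of $\theta_t$ in the first integral of \eqref{EQ:A} gives $A(\alpha,\alpha\sigma^2) \geq 1-P(\sigma)$, so
\begin{equation}\label{EQ:left}
H(\alpha,\alpha\sigma^2) \leq -\frac{\ln(1-P(\sigma))}{1-\alpha}, \quad 0 < \alpha < 1.
\end{equation}
Using $|z|^2+|z-x|^2 = 2|z-x/2|^2+|x|^2/2$ in the second integral gives
\begin{equation}\label{EQ:right}
H(2,t) = \ln \theta_{2t}(0).
\end{equation}
We will find a curve from \eqref{EQ:left} to \eqref{EQ:right} along which $H$ does not increase. The next three lemmas determine the sign of the derivative.

In these lemmas we fix $0 < \alpha < 2$ and $t = 1$, and we write $\theta = \theta_1$. Let $(Z,X)$ be a random element of $\R^n \times \Lambda$ whose density, with respect to Lebesgue measure times counting measure, is proportional to
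\begin{equation}\label{EQ:joint}
e^{-\frac{|z|^2}{2}} \, e^{-\frac{|z-x|^2}{2}} \, \theta(z)^{\alpha-2}.
\end{equation}
Summing over $x$ shows that $Z$ has density
\begin{equation}\label{EQ:p}
p(z) = \frac{1}{A(\alpha,1)} \Big(\frac{\alpha}{2\pi}\Big)^{n/2} e^{-\frac{|z|^2}{2}} \theta(z)^{\alpha-1}.
\end{equation}
Define
\[ m(z) = z + \nabla \ln \theta(z), \quad M = \E|m(Z)|^2, \quad W = m(Z) - \frac{X}{2}. \]
Differentiating the series for $\theta$ gives
\begin{equation}\label{EQ:m}
m(z) = \E[X \mid Z = z], \quad \nabla m(z) = \operatorname{Cov}(X \mid Z = z) \succeq 0,
\end{equation}
and \eqref{EQ:p} gives
\begin{equation}\label{EQ:score}
\nabla \ln p(z) = -\alpha z + (\alpha-1) m(z).
\end{equation}
By periodicity, $\ln\theta$ and all its derivatives are bounded. Thus $0 < M < \infty$. Also, both $p$ and the conditional density of $Z$ given $X$ lie between constant multiples of Gaussian densities. This justifies the integrations by parts below.

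\begin{lemma}\label{Lem:sym}
The following identities hold:
\begin{gather*}
\E\ip{Z}{m(Z)} = M, \quad \E|W|^2 = \frac{M}{2}, \quad \E[W \mid Z] = \frac{m(Z)}{2}, \\
\E[Z \mid X] = \frac{X}{2}, \quad \E[W \mid X] = 0.
\end{gather*}
\end{lemma}

\begin{proof}
The first two are instances of the Nishimori identity~\cite{Nishimori2001}. Put $Z' = Z-X$ and condition on the coset $Z+\Lambda = u+\Lambda$. By \eqref{EQ:joint}, $Z$ and $Z'$ are then independent, and each takes the value $z \in u+\Lambda$ with probability $e^{-|z|^2/2}/\theta(u)$. Their common mean is $-\nabla\ln\theta(u)$. Therefore $m(Z)$ and $m(Z')$ are conditionally independent, identically distributed, and centered. The first identity follows because $Z-m(Z)$ depends only on the coset. The second follows because $m(Z') = m(Z)-X$, so that $W = \frac12(m(Z)+m(Z'))$. The third follows from \eqref{EQ:m}.

Since $\theta$ is even and periodic, $\theta(x-z) = \theta(z)$ and $m(x-z) = x-m(z)$ for $x \in \Lambda$. Hence, for fixed $x$, the reflection $z \mapsto x-z$ preserves \eqref{EQ:joint} and changes the sign of both $z-x/2$ and $m(z)-x/2$. This gives the last two identities.
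\end{proof}

For a map $f \colon \R^n \to \R^n$, we write $\nabla f$ for its Jacobian matrix. Matrices carry the Hilbert--Schmidt norm and inner product.

\begin{lemma}\label{Lem:key}
If $f \colon \R^n \to \R^n$ is smooth, and $f$ and $\nabla f$ grow at most polynomially, then
\[ \big(\E\ip{f(Z)}{m(Z)}\big)^2 \leq M \, \E|\nabla f(Z)|^2. \]
\end{lemma}

\begin{proof}
Write the conditional density of $Z$ given $X = x$ as $e^{-\Phi_x}$. From \eqref{EQ:joint},
\begin{equation}\label{EQ:grad}
\nabla\Phi_x(z) = \alpha\Big(z-\frac{x}{2}\Big) + (2-\alpha)\Big(m(z)-\frac{x}{2}\Big).
\end{equation}
Since $\alpha < 2$, it follows from \eqref{EQ:m} that $\nabla^2\Phi_x \succeq \alpha I$. By the variance inequality of Brascamp and Lieb~\cite{Brascamp1976}, a probability density $e^{-\Phi}$ with $\nabla^2\Phi \succeq \alpha I$ satisfies $\alpha\operatorname{Var}(h) \leq \E|\nabla h|^2$ for all smooth square-integrable $h$.

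For maps $f$ and $g$ as in the statement, put $\tilde f = f(Z)-\E[f(Z) \mid X]$, define $\tilde g$ in the same way, and let
\[ B(f,g) = \E\ip{\nabla f(Z)}{\nabla g(Z)} - \alpha \, \E\ip{\tilde f}{\tilde g}. \]
We apply the variance inequality to each coordinate of $f$, conditionally on $X$. This shows that the symmetric bilinear form $B$ is positive semidefinite.

Let $\iota(z) = z$. By Lemma~\ref{Lem:sym}, $\tilde\iota = Z-X/2$. Integrating by parts conditionally on $X$ gives $\E\operatorname{div} f(Z) = \E\ip{f(Z)}{\nabla\Phi_X(Z)}$. Hence, by \eqref{EQ:grad},
\[ B(f,\iota) = (2-\alpha)\,a, \quad \text{where } a = \E\ip{f(Z)}{W} = \tfrac12 \, \E\ip{f(Z)}{m(Z)}. \]
Taking $f = \iota$ here gives $B(\iota,\iota) = (2-\alpha)M/2$. The Cauchy--Schwarz inequality for $B$ now yields
\begin{equation}\label{EQ:CS1}
(2-\alpha)\,a^2 \leq \frac{M}{2}\Big(\E|\nabla f(Z)|^2 - \alpha\,\E|\tilde f|^2\Big).
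\end{equation}
On the other hand, $\E[W \mid X] = 0$, so $a = \E\ip{\tilde f}{W}$. Since $\E|W|^2 = M/2$,
\begin{equation}\label{EQ:CS2}
\alpha\,a^2 \leq \frac{M}{2}\,\alpha\,\E|\tilde f|^2.
\end{equation}
Adding \eqref{EQ:CS1} and \eqref{EQ:CS2} gives $(2a)^2 \leq M\,\E|\nabla f(Z)|^2$, as required.
\end{proof}

Let $\varphi_v$ denote the density of $\sqrt{v}\,G$.

\begin{lemma}\label{Lem:entropy}
The relative entropy $D = \int p \ln(p/\varphi_{1/\alpha})$ satisfies
\[ D \leq \frac{M}{2}(\alpha-1-\ln\alpha). \]
\end{lemma}

\begin{proof}
Take $G$ independent of $Z$. For $u > 0$, let $Z_u = Z+\sqrt{u}\,G$, and let $p_u$ be its density. The integrated de Bruijn identity states that
\begin{equation}\label{EQ:debruijn}
D = \frac12 \int_0^\infty \E\Big|\nabla\ln\frac{p_u}{\varphi_{u+1/\alpha}}(Z_u)\Big|^2 du.
\end{equation}
This is the usual formula for relative entropy as the integral of relative Fisher information along the Ornstein--Uhlenbeck semigroup (see~\cite{Bakry2014,Ledoux2015}), applied to $\sqrt{\alpha}\,Z$ and with the time written as $\frac12\ln(1+\alpha u)$.

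Fix $u$, and put $g(y) = \E[m(Z) \mid Z_u = y]$ and $\zeta(y) = \E[Z \mid Z_u = y]$. We may differentiate $p_u = p * \varphi_u$ through either factor. With \eqref{EQ:score}, this gives
\[ \nabla\ln p_u(y) = -\alpha\zeta(y)+(\alpha-1)g(y) = \frac{\zeta(y)-y}{u}. \]
Eliminating $\zeta$, we obtain
\begin{equation}\label{EQ:relscore}
\nabla\ln\frac{p_u}{\varphi_{u+1/\alpha}}(y) = \frac{\alpha-1}{1+\alpha u}\,g(y).
\end{equation}

It remains to bound $k = \E|g(Z_u)|^2$. Since $p$ lies between constant multiples of $\varphi_1$, the map $g$ grows at most linearly. Hence $f(z) = \E\,g(z+\sqrt{u}\,G)$ satisfies the hypotheses of Lemma~\ref{Lem:key}, and
\[ \sqrt{u}\,\nabla f(z) = \E\big[g(z+\sqrt{u}\,G)\,G^{\mathsf T}\big]. \]
Bessel's inequality for the orthonormal system $1,G_1,\dots,G_n$, applied for each $z$ and then averaged, gives
\[ k \geq \E|f(Z)|^2 + u\,\E|\nabla f(Z)|^2. \]
Moreover, $\E\ip{f(Z)}{m(Z)} = \E\ip{g(Z_u)}{m(Z)} = k$. Thus $\E|f(Z)|^2 \geq k^2/M$ by the Cauchy--Schwarz inequality, and $\E|\nabla f(Z)|^2 \geq k^2/M$ by Lemma~\ref{Lem:key}. It follows that $k \leq M/(1+u)$. Substituting this and \eqref{EQ:relscore} into \eqref{EQ:debruijn}, we find
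\begin{align*}
D &\leq \frac{M}{2}\int_0^\infty \frac{(\alpha-1)^2}{(1+u)(1+\alpha u)^2}\,du \\
&= \frac{M}{2}\int_0^\infty \Big(\frac{1}{1+u}-\frac{\alpha}{1+\alpha u}+\frac{\alpha(\alpha-1)}{(1+\alpha u)^2}\Big)du
= \frac{M}{2}(\alpha-1-\ln\alpha). \qedhere
\end{align*}
\end{proof}

We can now identify the curve. Let $c(\alpha) = \alpha^{1/(\alpha-1)}$, with $c(1) = e$. Note that $c(2) = 2$.

\begin{lemma}\label{Lem:mono}
For every full-rank lattice and every $s > 0$, the function $\alpha \mapsto H(\alpha,s/c(\alpha))$ is nonincreasing on $(0,2]$. In particular,
\begin{equation}\label{EQ:mono}
\ln\theta_{c(\alpha)t}(0) \leq H(\alpha,t), \quad 0 < \alpha \leq 2, \quad t > 0.
\end{equation}
\end{lemma}

\begin{proof}
By continuity, it suffices to show that the derivative is nonpositive at each $\alpha \in (0,2)$ other than $1$. Replacing $\Lambda$ by $b\Lambda$ and $t$ by $b^2t$ leaves $A$ unchanged, so we may assume that $s/c(\alpha) = 1$ at the point considered. All derivatives below are taken at $(\alpha,1)$.

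Integration by parts gives $\E\ip{Z}{\nabla\ln p(Z)} = -n$. By \eqref{EQ:score} and Lemma~\ref{Lem:sym}, this reads
\begin{equation}\label{EQ:moment}
\alpha\,\E|Z|^2 = n+(\alpha-1)M.
\end{equation}
We differentiate the first integral in \eqref{EQ:A} and unfold the result to $\R^n$, obtaining
\[ \frac{\partial\ln A}{\partial t} = -\frac n2+\frac{\alpha}{2}\,\E|Z|^2, \quad
\frac{\partial\ln A}{\partial\alpha} = \frac{n}{2\alpha}+\E\ln\theta(Z). \]
Also, by \eqref{EQ:p},
\[ D = (\alpha-1)\Big(\E\ln\theta(Z)+\frac12\,\E|Z|^2\Big)-\ln A. \]
Together with \eqref{EQ:moment}, these formulas give
\[ \frac{\partial H}{\partial t} = \frac M2, \quad
\frac{\partial H}{\partial\alpha} = \frac{D}{(\alpha-1)^2}-\frac{M}{2\alpha}. \]
Along the curve $t = s/c(\alpha)$, at the point where $t = 1$, we have
\[ \frac{dt}{d\alpha} = \frac{\ln\alpha}{(\alpha-1)^2}-\frac{1}{\alpha(\alpha-1)}. \]
Therefore
\[ \frac{d}{d\alpha}\,H\Big(\alpha,\frac{s}{c(\alpha)}\Big)
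= \frac{1}{(\alpha-1)^2}\Big(D-\frac M2(\alpha-1-\ln\alpha)\Big), \]
which is nonpositive by Lemma~\ref{Lem:entropy}. To get \eqref{EQ:mono}, take $s = c(\alpha)t$ and compare with the value at $2$, which is $\ln\theta_s(0)$ by \eqref{EQ:right}.
\end{proof}

To finish, let $0 < \alpha < 1$ and $t = \alpha\sigma^2$. Then $c(\alpha)t = 4\sigma^2/\kappa(\alpha)$. By \eqref{EQ:theta}, \eqref{EQ:mono}, and \eqref{EQ:left},
\[ \ln\big(1+S_{\kappa(\alpha)}(\sigma)\big) \leq H(\alpha,\alpha\sigma^2) \leq -\frac{\ln(1-P(\sigma))}{1-\alpha}. \]
This proves part (a).

\subsection{Proof of Theorem~\ref{Thm:main}(b) and (c)}
Let $\sigma_0^2 = 1/(2\pi e)$, and write $|V|$ for the volume of $V$. We call a sequence of lattices $\Lambda_n \subset \R^n$ with $|V| = 1$ \emph{capacity-achieving} if $P(\sigma) \to 0$ for every fixed $\sigma < \sigma_0$. Poltyrev~\cite{Poltyrev1994} proved that such sequences exist (see also~\cite{Ingber2013}). We fix one.

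For any lattice, with dual lattice $\Lambda^*$, the Poisson summation formula gives
\begin{equation}\label{EQ:poisson}
q_t(z) := \frac{|V|\,\theta_t(z)}{(2\pi t)^{n/2}} = \sum_{w \in \Lambda^*} e^{-2\pi^2t|w|^2}\cos(2\pi\ip{w}{z}).
\end{equation}
In particular, $q_t(0) \geq 1$. For our sequence, \eqref{EQ:theta} then gives
\begin{equation}\label{EQ:volume}
1+S_\kappa(\sigma) \geq \Big(\frac{8\pi\sigma^2}{\kappa}\Big)^{n/2} = \Big(\frac{4\sigma^2}{e\kappa\sigma_0^2}\Big)^{n/2}.
\end{equation}
We use this on either side of the capacity.

\medskip

\noindent\textbf{Case 1:} $\sigma < \sigma_0$

If $\kappa < 4/e$, we can choose $\sigma < \sigma_0$ so that the right side of \eqref{EQ:volume} tends to infinity. Since $P(\sigma) \to 0$, this proves (c).

\medskip

\noindent\textbf{Case 2:} $\sigma^2 = \sigma_0^2/\alpha$ with $0 < \alpha < 1$

Put $J = \alpha-1-\ln\alpha > 0$. With $\kappa = \kappa(\alpha)$, inequality \eqref{EQ:volume} becomes
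\begin{equation}\label{EQ:big}
\frac2n\ln\big(1+S_{\kappa(\alpha)}(\sigma)\big) \geq \frac{J}{1-\alpha}.
\end{equation}
Now take $0 < \rho < \alpha$ and $v = \rho\sigma^2$, so that $v < \sigma_0^2$. Under $\varphi_v$, the probability of $V$ tends to $1$, and by the central limit theorem that of $\{|z|^2 \geq nv\}$ tends to $1/2$. On the latter set, $\varphi_{\sigma^2}/\varphi_v \geq (\rho e^{1-\rho})^{n/2}$. Hence
\[ 1-P(\sigma) \geq \big(\tfrac12-o(1)\big)\big(\rho e^{1-\rho}\big)^{n/2}. \]
Letting $n \to \infty$ and then $\rho \to \alpha$, we get
\[ \limsup_{n\to\infty} \Big(-\frac2n\ln(1-P(\sigma))\Big) \leq J. \]
If (a) held in all dimensions with $\beta > 0$ in place of $1-\alpha$, this and \eqref{EQ:big} would give $\beta J/(1-\alpha) \leq J$. Thus $\beta \leq 1-\alpha$, which proves (b).

\medskip

The proof of Theorem~\ref{Thm:main} is complete.

\section{Consequences}

We first return to the union bound. For $0 < \varepsilon < 1$, define $\sigma_\varepsilon$ and $\bar\sigma_\varepsilon$ by $P(\sigma_\varepsilon) = \varepsilon$ and $U(\bar\sigma_\varepsilon) = \varepsilon$. The ratio $\sigma_\varepsilon^2/\bar\sigma_\varepsilon^2 \geq 1$ is the loss in signal-to-noise ratio caused by using $U$ in place of $P$.

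\begin{corollary}\label{Cor:union}
Let $L(\varepsilon)$ be the supremum of $\sigma_\varepsilon^2/\bar\sigma_\varepsilon^2$ over all full-rank lattices of all dimensions. Then $L(\varepsilon) \geq 4/e$ for every $\varepsilon \in (0,1)$, and $L(\varepsilon) \to 4/e$ as $\varepsilon \to 0$.
\end{corollary}

\begin{proof}
Take $1 < b < \kappa < 4/e$, and take $\sigma$ and the lattices from Theorem~\ref{Thm:main}(c). By the bound of~\cite{Cote2012} at order $\kappa/b$, the sum $U(\sigma/\sqrt b)$ is at least a fixed positive multiple of $S_\kappa(\sigma)$, and so it tends to infinity. For large $n$ we thus have $\sigma_\varepsilon \geq \sigma$ and $\bar\sigma_\varepsilon \leq \sigma/\sqrt b$. Letting $b \to 4/e$ proves the first claim.

Now fix $\alpha \in (0,1)$ and write $\kappa = \kappa(\alpha)$. By Theorem~\ref{Thm:main}(a), every lattice satisfies
\[ S_\kappa(\sigma_\varepsilon) \leq \delta := (1-\varepsilon)^{-1/(1-\alpha)}-1. \]
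As $\varepsilon \to 0$, we have $\delta \sim \varepsilon/(1-\alpha)$, so $r = \ln\varepsilon/\ln\delta$ tends to $1$ from above. For $r \geq 1$ we have $S_{r\kappa} \leq S_\kappa^{\,r}$. Hence, for small $\varepsilon$,
\[ U\big(\sigma_\varepsilon/\sqrt{r\kappa}\big) \leq S_{r\kappa}(\sigma_\varepsilon) \leq \delta^r = \varepsilon, \]
and therefore $L(\varepsilon) \leq r\kappa$. Let $\varepsilon \to 0$ and then $\alpha \to 1$.
\end{proof}

\begin{remark}
Suppose that the channel multiplies its input by a random invertible matrix $F$, which is independent of the noise and known to the receiver. Applying \eqref{EQ:union} and \eqref{EQ:linear} to the lattice $F\Lambda$ places the average error probability between $(1-2^{\alpha-1})\,\E\min\{1,S_{\kappa(\alpha)}\}$ and $\E\min\{1,\frac12S_1\}$. This holds for every fading law.
\end{remark}

The smoothing parameter $\eta_\varepsilon(\Lambda^*)$ of Micciancio and Regev~\cite{Micciancio2007} is the number $\eta > 0$ for which $\sum_{x \in \Lambda\setminus\{0\}} e^{-\pi\eta^2|x|^2} = \varepsilon$. If $|V| = 1$, then $\eta_\varepsilon(\Lambda^*) \geq (1+\varepsilon)^{-1/n}$ by \eqref{EQ:poisson}. The next corollary says that achieving capacity forces the dual lattice to meet this limit asymptotically. It depends on the exact value $4/e$.

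\begin{corollary}\label{Cor:good}
Let $\Lambda_n$ be any capacity-achieving sequence, normalized as above by $|V| = 1$. Then $\eta_\varepsilon(\Lambda_n^*) \to 1$ for every fixed $\varepsilon > 0$. Moreover, uniformly over $R \geq \sqrt{n/(2\pi)}$, the number of points of $\Lambda_n$ in the ball $\{|z| \leq R\}$ is at most $e^{o(n)}$ times the volume of the ball.
\end{corollary}

\begin{proof}
Let $0 < s < 1/(2\pi) = e\sigma_0^2$. We can choose $\alpha < 1$ and $\sigma < \sigma_0$ with $4\sigma^2/\kappa(\alpha) = s$. Then Theorem~\ref{Thm:main}(a) gives $\theta_s(0) \to 1$. Hence $\limsup\eta_\varepsilon(\Lambda_n^*) \leq (2\pi s)^{-1/2}$, and the first claim follows by letting $s \to 1/(2\pi)$.

For the second, put $t = R^2/n > s$. By \eqref{EQ:poisson}, $q_t(0) \leq q_s(0)$. So the number of lattice points in the ball is at most
\[ e^{n/2}\theta_t(0) = (2\pi et)^{n/2}q_t(0) \leq (2\pi et)^{n/2}(2\pi s)^{-n/2}\theta_s(0). \]
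By Stirling's formula, $(2\pi et)^{n/2}$ is $O(\sqrt n)$ times the volume of the ball. Again let $s \to 1/(2\pi)$.
\end{proof}

The problem $\gamma$-GapSPP$_\varepsilon$ of~\cite{Chung2013} asks one to accept lattices with $\eta_\varepsilon \leq 1$ and to reject those with $\eta_\varepsilon > \gamma$. For $1/\mathrm{poly}(n) \leq \varepsilon \leq o(1)$, it is shown there to lie in the class AM when $\gamma = 2+o(1)$.

\begin{corollary}\label{Cor:AM}
For $1/\mathrm{poly}(n) \leq \varepsilon \leq o(1)$ and every fixed $\gamma > 2/\sqrt e \approx 1.213$, the problem $\gamma$-\textup{GapSPP}$_\varepsilon$ lies in \textup{AM}.
\end{corollary}

\begin{proof}
Write the input lattice as $\Lambda^*$. In the protocol of~\cite[Section~3]{Chung2013}, the verifier sends a Gaussian vector reduced modulo $\Lambda$ and the prover must recover the vector. The best prover fails with probability $P(\sigma)$. As in~\cite[Theorem~3.1]{Chung2013}, it suffices to exhibit an inverse polynomial gap between the failure probabilities in the two cases.

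Take $\sigma^2 = 1/(8\pi)$. If $\eta_\varepsilon(\Lambda^*) \leq 1$, then $S_1(\sigma) \leq \varepsilon$, so $P(\sigma) \leq \varepsilon/2$. If $\eta_\varepsilon(\Lambda^*) > \gamma$, then $S_{\gamma^2}(\sigma) > \varepsilon$. Fix $\alpha$ with $\kappa = \kappa(\alpha) < \gamma^2$. Then $S_\kappa(\sigma) > \varepsilon^{\kappa/\gamma^2}$, and \eqref{EQ:linear} gives $P(\sigma) \geq \varepsilon$ for large $n$.
\end{proof}

Finally, Lemma~\ref{Lem:mono} has a meaning on the torus $\R^n/\Lambda$. The function $q_t$ in \eqref{EQ:poisson} is the density of $\sqrt t\,G$ modulo $\Lambda$ with respect to the uniform probability measure $\nu$, and $\max|q_t-1| = q_t(0)-1$. Let $\Delta(t) = \frac12\int|q_t-1|\,d\nu$ be the total variation distance from $\nu$.

\begin{corollary}\label{Cor:mix}
For every full-rank lattice, every $t > 0$, and every $\alpha \in (0,1)$,
\[ \ln q_{et}(0) \leq \int q_t\ln q_t\,d\nu
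\quad\text{and}\quad
q_{c(\alpha)t}(0) \leq \big(1-\Delta(t)\big)^{-1/(1-\alpha)}. \]
\end{corollary}

\begin{proof}
By \eqref{EQ:A}, \eqref{EQ:poisson}, and \eqref{EQ:mono}, the R\'enyi divergence of order $\alpha$ satisfies
\[ \frac{1}{\alpha-1}\ln\int q_t^\alpha\,d\nu = H(\alpha,t)+\ln\frac{|V|}{(2\pi c(\alpha)t)^{n/2}} \geq \ln q_{c(\alpha)t}(0). \]
Letting $\alpha \to 1$ gives the first inequality. The second follows from $\int q_t^\alpha\,d\nu \geq \int\min\{q_t,1\}\,d\nu = 1-\Delta(t)$.
\end{proof}

\begin{remark}
Since $c(\alpha) \to e$ as $\alpha \to 1$, closeness to $\nu$ in total variation implies uniform closeness once the variance is multiplied by any fixed number greater than $e$, whatever the dimension. The total variation estimates for random lattices in~\cite{Debris2023} show that no factor below $e$ has this property. The study of smoothing in total variation was proposed in~\cite{Chung2013}. Dadush and Regev~\cite{Dadush2016} considered this comparison in connection with a question of Saloff-Coste on Brownian motion. Their approach, through the reverse Minkowski inequality, loses a power of $\log n$.
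\end{remark}

\begin{thebibliography}{19}

\bibitem{Cote2012}
F.~D. C\^ot\'e, I.~N. Psaromiligkos, and W.~J. Gross, ``A Chernoff-type lower bound for the Gaussian $Q$-function,'' arXiv:1202.6483, 2012.

\bibitem{Chung2013}
K.-M. Chung, D.~Dadush, F.-H. Liu, and C.~Peikert, ``On the lattice smoothing parameter problem,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2013. Full version: arXiv:1412.7979.

\bibitem{Regev2024}
O.~Regev and N.~Stephens-Davidowitz, ``A reverse Minkowski theorem,'' \emph{Ann. of Math.}, vol.~199, no.~1, pp. 1--49, 2024.

\bibitem{Poltyrev1994}
G.~Poltyrev, ``On coding without restrictions for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~2, pp. 409--417, 1994.

\bibitem{Campello2019}
A.~Campello, D.~Dadush, and C.~Ling, ``AWGN-goodness is enough: capacity-achieving lattice codes based on dithered probabilistic shaping,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019. arXiv:1707.06688.

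\bibitem{Ingber2013}
A.~Ingber, R.~Zamir, and M.~Feder, ``Finite-dimensional infinite constellations,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013. arXiv:1103.0171.

\bibitem{Wozencraft1965}
J.~M. Wozencraft and I.~M. Jacobs, \emph{Principles of Communication Engineering}. New York, NY: John Wiley \& Sons, 1965.

\bibitem{Samorodnitsky2020}
A.~Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, pp. 742--748, 2020.

\bibitem{Hazla2021}
J.~H\c{a}z{\l}a, A.~Samorodnitsky, and O.~Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2021.

\bibitem{Gross1975}
L.~Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, no.~4, pp. 1061--1083, 1975.

\bibitem{Fathi2016}
M.~Fathi, E.~Indrei, and M.~Ledoux, ``Quantitative logarithmic Sobolev inequalities and stability estimates,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~36, no.~12, pp. 6835--6853, 2016.

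\bibitem{Ledoux2015}
M.~Ledoux, I.~Nourdin, and G.~Peccati, ``Stein's method, logarithmic Sobolev and transport inequalities,'' \emph{Geom. Funct. Anal.}, vol.~25, pp. 256--306, 2015.

\bibitem{Regev2017}
O.~Regev and N.~Stephens-Davidowitz, ``An inequality for Gaussians on lattices,'' \emph{SIAM J. Discrete Math.}, vol.~31, no.~2, pp. 749--757, 2017.

\bibitem{Nishimori2001}
H.~Nishimori, \emph{Statistical Physics of Spin Glasses and Information Processing}. Oxford: Oxford University Press, 2001.

\bibitem{Brascamp1976}
H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, no.~4, pp. 366--389, 1976.

\bibitem{Bakry2014}
D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Cham: Springer, 2014.

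\bibitem{Micciancio2007}
D.~Micciancio and O.~Regev, ``Worst-case to average-case reductions based on Gaussian measures,'' \emph{SIAM J. Comput.}, vol.~37, no.~1, pp. 267--302, 2007.

\bibitem{Debris2023}
T.~Debris-Alazard, L.~Ducas, N.~Resch, and J.-P. Tillich, ``Smoothing codes and lattices: systematic study and new bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~9, 2023.

\bibitem{Dadush2016}
D.~Dadush and O.~Regev, ``Towards strong reverse Minkowski-type inequalities for lattices,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2016. arXiv:1606.06913.

\end{thebibliography}

\end{document}
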